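# On Newton-Iterative Methods Whose Cost Is Sublinear in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear systems on a two-dimensional mesh of $N$ nodes whose Jacobians are symmetric, uniformly elliptic nine-point matrices, with no smoothness assumed of the coefficients. Newton-multigrid gains $p$ bits of accuracy in $O(Np)$ operations. We show that, in exact unit-cost arithmetic, $O(Np^{1/2}\log^{3/2}p)$ operations suffice, and $O(Np^{0.272})$ with fast matrix multiplication. The bounds include all factorizations and hold uniformly in $N$ and $p$. They apply to linear systems and, under the usual local hypotheses for Newton's method, to nonlinear systems, with $O(\log p)$ additional evaluations of the function and its Jacobian. We also prove a lower bound of order $N\min(p,N)^{1/2}$ for a restricted class of programs, which contains all fixed combinations of Gaussian elimination and relaxation.

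## 1. Introduction

Suppose that an elliptic boundary value problem has been discretized on an $n\times n$ mesh with $N=n^2$ nodes, giving a system

$$F(x)=0 \tag{1.1}$$

with a symmetric positive definite Jacobian. Newton's method takes $x^{(k+1)}=x^{(k)}-\delta^{(k)}$, where

$$F'(x^{(k)})\,\delta^{(k)}=F(x^{(k)}). \tag{1.2}$$

We ask how many arithmetic operations are needed to reduce the error by a factor $2^{-p}$.

If (1.2) is solved by nested dissection (cf. George [13]), then $O(\log p)$ steps suffice, but each costs $O(N^{3/2})$. Sherman [20] showed that quadratic convergence is retained when (1.2) is solved by $2^k$ steps of a linear iteration. His Newton-Richardson method precondition these steps with a single factorization, after which it needs $O(Np\log N)$ operations. With a multigrid inner iteration (cf. Bank and Dupont [3]) the cost becomes $O(Np)$, a bound usually described as optimal. In these methods, however, each doubling of the number of digits doubles the work. Measured against work, their convergence is linear.

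A third possibility is a factorization compressed by low-rank approximation (cf. Ho and Ying [14], Cambier et al. [7]), used either as a solver or as a preconditioner. The cost estimates in [7, 14] rest on assumptions about the ranks. For rough coefficients in two dimensions, Bebendorf and Hackbusch [4] proved that separated blocks of the Green's function have rank $O(p^3)$ at accuracy $2^{-p}$, and Ma [18] improved this to $O(p^2)$.

In this paper we show that, for uniformly elliptic nine-point Jacobians, the cost can be linear in $N$ and a fractional power of $p$. We construct a factorization which is accurate to $q$ bits in the energy norm, costs $O(Nq\log^2q)$ to form, and costs only $O(N\log q)$ to apply. Richardson iteration with $q$ near $\sqrt p$ then gives a total of

$$O(Np^{1/2}\log^{3/2}p),$$

which fast matrix multiplication lowers to $O(Np^{0.272})$. Apart from logarithms, the first bound agrees with multigrid at $p=1$ and with nested dissection at $p=N$, and it improves on both in between. We know of no earlier bound of this kind. We also show that no fixed combination of elimination and relaxation can improve the exponent $1/2$. This is a counterpart, at every accuracy, of the lower bounds for exact elimination due to George [13] and to Hoffman, Martin, and Rose [15].

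As in [13, 20], we count operations on exact real numbers. The four arithmetic operations, square roots, and comparisons each have unit cost. Our methods are deterministic and do not extract or pack digits. The bounds are not bounds on bit operations, since the output alone has $Np$ bits. Logarithms are to base 2.

Section 2 describes a model problem and the class of matrices. Section 3 constructs the method, Section 4 states the results, and Section 5 applies them to the model problem. The appendix proves the results of Section 4.

## 2. A Model Problem

On the unit square, with zero boundary values, consider

$$-\nabla\cdot(a\nabla v)=g(\cdot,v).$$

Five-point differences with $h=1/(n+1)$ give

$$F(v)=A_av-h^2\big(g_i(v_i)\big)_i=0. \tag{2.1}$$

Here $A_a$ has arbitrary edge coefficients in a fixed interval $[a_0,a_1]$, with $a_0>0$. We write $A$ for the case $a\equiv1$, which is the one treated in [20]. Let $h^2\Lambda_h$ be the least eigenvalue of $A_a$. We assume that, for constants $\theta\in(0,1)$ and $C_g$ independent of $h$, and for all real $t,t'$,

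$$|g_i(0)|\le C_g,\qquad -C_g\le g_i'(t)\le(1-\theta)\Lambda_h,\qquad |g_i'(t)-g_i'(t')|\le C_g|t-t'|. \tag{2.2}$$

Our method uses only two properties of the Jacobian, and we state them in greater generality. Let each node of $\{1,\dots,n\}^2$ carry $s$ unknowns, and let $A$ act on each component. Let $V$ be a given diagonal matrix with $0\preceq V\preceq I$, and put $H=A+V$. We call a symmetric matrix $J$ *admissible* if

* it is a nine-point matrix, that is, it couples only nodes at distance at most 1 in the maximum norm; and
* $K^{-1}H\preceq J\preceq KH$.

No sign conditions are imposed. Thus the class also contains bilinear finite element matrices for tensor coefficients and for clamped compressible elasticity.

The constants $c$ and $C$, and those in $O(\cdot)$, may depend on $K$ and $s$, but not on $N$, $V$, or the accuracy. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_J^2=u^TJu$. A vector $\tilde x$ solves $Jx=b$ *to $p$ bits* if $\|\tilde x-x\|_J\le2^{-p}\|x\|_J$.

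## 3. Newton-Richardson Methods with Compressed Factorizations

The reason for the square root is visible when $s=1$ and $J=I-W$ with $\|W\|\le\frac12$. Divide the mesh into tiles of side $q$, and enlarge each tile by $q$ layers to a set $\Omega$. Define $Mb$ on the tile by restricting $J_{\Omega\Omega}^{-1}b_\Omega$ (cf. Cai and Sarkis [6]). On the tile, $x-MJx$ agrees with $J_{\Omega\Omega}^{-1}W_{\Omega,\Omega^c}x_{\Omega^c}$, and the first $q$ terms of its Neumann series vanish there. Hence $\|I-MJ\|\le C2^{-q}$.

Nested dissection forms $M$ in $O(Nq)$ operations and applies it in $O(N\log q)$. Richardson iteration with $q\approx\sqrt{p\log p}$ therefore gives $p$ bits in

$$O\big(N\sqrt{p\log p}\big) \tag{3.1}$$

operations. The Jacobian of (2.1) has condition number of order $N$, and its inverse has no such decay. We shall use the decay of singular values instead.

At *level* $\ell$ put $L=2^\ell$. The mesh lines whose coordinate is a multiple of $L$ divide the nodes into *corners*, open *edges*, and open *cells*. Some of these may be cut short by the end of the mesh. Corners and edges are called *pieces*. At level 0 every node is a corner. For an edge $e$, let $\Omega_e$ consist of $e$ and its two adjacent cells, and let $\partial e$ consist of the pieces on the boundary of this rectangle.

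At each level we keep a group of coordinates for each piece. An extension $T_\ell$ maps coordinates to mesh vectors, a restriction $R_\ell$ maps back, and $J_\ell=T_\ell^TJT_\ell$. The maps $T_\ell$ and $R_\ell$ are not formed explicitly. Initially $T_0=R_0=I$. Given a large integer $q$, put

$$\ell_*=\lceil8\log q\rceil,\qquad \tau_\ell=2^{-3q+\ell\lfloor q/\ell_*\rfloor}\quad(0\le\ell\le\ell_*). \tag{3.2}$$

For $\ell=1,\dots,\ell_*$ we perform two steps, stopping earlier if no coordinates remain.

*Elimination.* Eliminate from $J_{\ell-1}$ all coordinates inside the cells of level $\ell$. Call the Schur complement $S$. Let $\hat T$ be back-substitution with zero right side, followed by $T_{\ell-1}$, so that $S=\hat T^TJ\hat T$. Let $\hat R$ consist of the rows of $R_{\ell-1}$ for the remaining coordinates.

*Compression.* For each edge put

$$D_e=S_{ee},\qquad P_e=-D_e^{-1}S_{e,\partial e}.$$

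Select columns of $P_e$ by Lemma A.2, with tolerance $\tau_\ell$. Identify $z\in\mathbb R^s$ with the constant mesh vector of value $z$. Let $U_e$ be an orthonormal basis for the span of the selected columns and the vectors

$$(\hat Rz)_e,\qquad P_e(\hat Rz)_{\partial e}\qquad(z\in\mathbb R^s). \tag{3.3}$$

Let $U$ be block diagonal, with blocks $U_e$ on edges and identities on corners. Put

$$J_\ell=U^TSU,\qquad T_\ell=\hat TU,\qquad R_\ell=U^T\hat R.$$

The coordinates of the constants are carried from level to level.

We next define approximate inverses $M_\ell$ of $J_\ell$. To apply $M_{\ell-1}$ to $b$:

1. Reduce $J_{\ell-1}y=b$ to $S\hat y=\hat b$ by forward elimination.
2. Put $w_e=D_e^{-1}\hat b_e$ on each edge, and $w=0$ on the corners.
3. Put $\tilde y=w+UM_\ell U^T(\hat b-Sw)$.
4. Back-substitute from $\tilde y$.

At level $\ell_*$, the operator $M_{\ell_*}$ is the preconditioned Chebyshev iteration of Lemma A.5. With $M=M_0$, the inner iteration for $J\delta=b$ is

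$$\delta_0=0,\qquad \delta_{i+1}=\delta_i+M(b-J\delta_i). \tag{3.4}$$

A new $M$, with a suitable $q$, is formed at each Newton step.

The alternation of elimination and edge compression is that of [7, 14]. Edge bases computed from a surrounding patch appear in Chen, Hou, and Wang [9], and the exact treatment of constants appears in Klockiewicz and Darve [16] and the work cited there. What must be proved is that the computed ranks are nearly linear in $q$, and that neither the tolerances nor the cost per node depend on $N$.

## 4. Convergence Results

Fix $\omega\in(2,3]$ such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. The same bound then holds for inversion and triangular factorization (cf. Bunch and Hopcroft [5]). Constants may depend on the multiplication algorithm. Put

$$\psi(p)=(p\log^3p)^{(\omega-2)/(\omega-1)}.$$

Ordinary multiplication gives $\psi(p)=p^{1/2}\log^{3/2}p$. One may also take $\omega=2.372$ (cf. Alman et al. [1]), which gives $\psi(p)=O(p^{0.272})$.

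**Theorem 4.1:** There is a $q_0$, depending only on $K$ and $s$, such that for every admissible $J$ and every $q\ge q_0$ the operator $M$ of Section 3 satisfies

$$\|I-MJ\|_J\le2^{-q}.$$

It is formed in $O(N(q\log^2q)^{\omega-2})$ operations, occupies $O(N\log q)$ storage locations, and is applied in $O(N\log q)$ operations.

**Corollary 4.2:** For every $N$ and every $p\ge2$, a system with an admissible matrix can be solved to $p$ bits with $O(N\psi(p))$ operations and $O(N\log p)$ storage locations.

For the nonlinear problem, let $F(x^*)=0$ and $\mathcal B=\{x:\|x-x^*\|_H\le r_0\}$. We assume:

(i) $F$ is differentiable in $\mathcal B$;

(ii) $F'(x)$ is admissible for all $x\in\mathcal B$, with the same $H$ and $K$;

(iii) for some $\mu$ with $K\mu r_0\le\frac12$, all $x,y\in\mathcal B$, and all $u$,

$$\|(F'(x)-F'(y))u\|_{H^{-1}}\le\mu\|x-y\|_H\|u\|_H.$$

**Theorem 4.3:** Let $F$ satisfy (i)–(iii), and let $x^{(0)}\in\mathcal B$. If (1.2) is solved to $2^k+\lceil\log4K\rceil$ bits by Corollary 4.2, then

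$$\|x^{(k+1)}-x^*\|_H\le2^{-2^k}\|x^{(k)}-x^*\|_H.$$

For $p\ge2$, the initial error is reduced by $2^{-p}$ with $O(\log p)$ evaluations of $F$ and $F'$, and $O(N\psi(p))$ other operations.

We now turn to a lower bound, using the interpretation of elimination and relaxation in terms of paths (cf. Carré [8]). Take $s=1$. A *nodal program* is a sequence of instructions, fixed in advance for given $n$ and $p$, in which every quantity is attached to a pair of nodes $\{i,j\}$ or to a single node $i$. The input $J_{ij}$ is attached to $\{i,j\}$. The input $b_i$ and the output $\tilde x_i$ are attached to $i$. The instructions are:

(a) form a linear combination of quantities with the same attachment, which the result inherits, or attach an arbitrary number to $\{i,i\}$;

(b) multiply quantities attached to $\{i,j\}$ and $\{j,l\}$, and attach the result to $\{i,l\}$;

(c) multiply quantities attached to $\{i,j\}$ and $j$, and attach the result to $i$.

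The numbers and coefficients in (a) may depend on the data in any way. We count only the *products* (b) and (c).

Nodal programs include complete and incomplete elimination with any fixed ordering and fill pattern, point and block relaxation, and one-level Schwarz methods. They also include any nesting of these within Richardson, Chebyshev, or conjugate gradient iterations of fixed length.

**Theorem 4.4:** There are absolute constants $c>0$ and $p_0$ with the following property. Let $\min(p,N)\ge p_0$, and suppose that a nodal program solves to $p$ bits every symmetric nine-point system with $\|I-J\|\le\frac12$. Then it contains at least

$$cN\min(p,N)^{1/2}$$

products.

These matrices are admissible with $V=I$ and $K=18$. For them, (3.1) and nested dissection attain the bound within a factor $O(\sqrt{\log p})$. The theorem does not cover methods which combine unknowns at different nodes, such as multigrid and the compressed factorization above. Indeed, for $\omega<3$ and large $p\le N$, Corollary 4.2 is faster than every nodal program.

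## 5. Ramifications of the Theory for the Model Problem

For the model problem no starting guess is needed.

**Theorem 5.1:** Assume (2.2), and let $v^*$ be the solution of (2.1). For every $n$ and every $p\ge2$, a vector $v$ with

$$\|v-v^*\|_A\le2^{-p}\|v^*\|_A$$

can be computed with $O(N\psi(p))$ operations and $O(N\log p)$ scalar evaluations of the $g_i$ and $g_i'$. The constants depend only on $a_0,a_1,\theta,C_g$, and the multiplication algorithm.

**Proof:** Since $A\succeq8h^2I$, (2.2) gives $\theta a_0A\preceq F'(v)\preceq(a_1+C_g)A$ for all $v$. Thus $F$ is the gradient of a strongly convex function, $v^*$ exists and is unique, and (i) and (ii) hold with $H=A$. Hölder's inequality and the discrete Sobolev inequality $h^2\sum|u_i|^3\le C\|u\|_A^3$ give (iii), with $\mu$ and $r_0$ independent of $h$. Also $\|v^*\|_A\le K\|F(0)\|_{A^{-1}}\le KC_g$.

Let $M_A$ be the operator of Lemma A.1. We have $F(v)=\bar J(v-v^*)$, where $\bar J$ is an average of Jacobians. The iteration $v\leftarrow v-(2K)^{-1}M_AF(v)$ therefore contracts the error in the $M_A^{-1}$-norm by the factor $1-(2K)^{-2}$. Starting from zero, a bounded number of these steps gives $\|v-v^*\|_A\le\min(r_0,\|v^*\|_A)$. Theorem 4.3 now applies. ∎

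The following table compares the operation counts, including factorizations.

| Method | Operations for $p$ bits |
|---|---|
| Newton with nested dissection | $O(N^{3/2}\log p)$ |
| Newton-Richardson [20] | $O(N^{3/2}+Np\log N)$ |
| Newton-multigrid | $O(Np)$ |
| Theorem 5.1, ordinary multiplication | $O(Np^{1/2}\log^{3/2}p)$ |
| Theorem 5.1, fast multiplication | $O(Np^{0.272})$ |

With ordinary multiplication, Newton step $k\ge1$ uses $O(2^{k/2}\sqrt k)$ inner iterations in place of $2^k$. The error reduction by $h^2$ considered in [20] costs $N(\log N)^{1/2+o(1)}$.

If solutions on successive meshes are known to be close, nested iteration reaches the discretization error in $O(N)$ operations [3]. Theorem 5.1 concerns the algebraic error, at any accuracy, and requires no such regularity.

## 6. Conclusion

For symmetric, uniformly elliptic problems on a two-dimensional mesh, Newton's method can converge superlinearly with respect to work while the work remains linear in the number of unknowns. This is achieved by letting the accuracy of the factorization and the number of inner iterations grow together.

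The results are asymptotic. Our constant $q_0$ is large, and we have not analyzed rounding errors. We leave open the best exponent for unrestricted algorithms, and whether a bound $O(Np^\beta)$ with $\beta<1$ holds for all $N$ and $p$ in three dimensions.

## Appendix: Proofs of Convergence Results

Extend mesh vectors by zero to $\mathbb Z^2$. For a lattice rectangle $Q$ with sides comparable to $L$, let $\bar u_Q$ be the mean of $u$ on $Q$. Let $|u|_Q^2$ be the sum of its squared horizontal and vertical differences in $Q$. We use the standard Poincaré and trace inequalities

$$\|(u-\bar u_Q)_Q\|\le CL|u|_Q,\qquad \|(u-\bar u_Q)_e\|\le C\sqrt L\,|u|_Q, \tag{A.1}$$

where $e$ lies in one row or column of $Q$. We also use $\|u\|\le CL\|u\|_A$ when $u$ is supported in such a rectangle.

For an edge $e$, let $Q_e$ be the full closed $2L\times L$ rectangle containing $\Omega_e\cup\partial e$. At each level these rectangles overlap boundedly, so $\sum_e|u|_{Q_e}^2\le C\|u\|_J^2$.

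The first lemma is a standard aggregation estimate, followed by a recursion of the kind introduced by Axelsson and Vassilevski [2]. For $2\le L\le n$, let $E$ be piecewise constant extension from the squares $[iL,(i+1)L)\times[jL,(j+1)L)$ which meet the mesh. Let $A_c$ be the five-point matrix on this coarse mesh, and put $H_c=A_c+L^{-2}E^TVE$.

**Lemma A.1:** The matrix $B=I+L^{-2}EH_c^{-1}E^T$ satisfies

$$cL^{-2}H^{-1}\preceq B\preceq10H^{-1}.$$

There is a symmetric $M_H$, formed and applied in $O(N)$ operations, with $\frac12H^{-1}\preceq M_H\preceq\frac32H^{-1}$.

**Proof:** We have $H\preceq9I$ and $E^TAE\preceq LA_c$. Hence $E^THE\preceq L^2H_c$, and the upper bound follows.

For the lower bound, let $z$ consist of the means of $u$ over the full squares. Cauchy's inequality gives $z^TA_cz\le u^TAu$, and (A.1) gives $\|u-Ez\|\le CL\|u\|_A$. Therefore

$$u^TB^{-1}u\le\|u-Ez\|^2+L^2z^TA_cz+(Ez)^TV(Ez)\le CL^2u^THu.$$

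The matrix $H_c$ has the same form as $H$, on at most $4N/L^2$ nodes. Replace $H_c^{-1}$ in $B$ by the recursively defined $M_{H_c}$. Then $O(L)$ preconditioned Chebyshev steps define $M_H$. Its cost satisfies $f(N)\le CL\,(N+f(4N/L^2))$, which is $O(N)$ when $L$ is a sufficiently large constant. Meshes with $n<L$ are solved directly. ∎

The next lemma derandomizes a form of volume sampling (cf. Deshpande and Rademacher [12]).

**Lemma A.2:** Let $P$ have at most $m$ rows and columns, let $\tau>0$, and put

$$\nu=\sum_j\frac{\sigma_j(P)^2}{\sigma_j(P)^2+\tau^2}.$$

In $O(m^\omega)$ operations one can find a set $X$ of independent columns such that

$$|X|+\tau^{-2}\|(I-\Pi_X)P\|_F^2\le2\nu, \tag{A.2}$$

where $\Pi_X$ is the orthogonal projection on their span.

**Proof:** Put $G=\tau^{-2}P^TP$, with rows $G_i$, and compute with a symbol $\epsilon$ satisfying $\epsilon^2=0$. Consider matrices whose $i$-th row is one of

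$$(1+\epsilon)G_i\ \ (\text{kept}),\qquad I_i+\epsilon G_i\ \ (\text{dropped}),\qquad I_i+(1+2\epsilon)G_i\ \ (\text{undecided}).$$

For a determinant $a+\epsilon a'$ with $a>0$, call $a'/a$ its *ratio*. If all rows are undecided, the ratio is $2\nu$. If all are decided and $X$ is the kept set, the determinant is

$$(1+\epsilon|X|)\det G_{XX}+\epsilon\sum_{i\notin X}\det G_{X\cup i,X\cup i}.$$

When $\det G_{XX}>0$, its ratio is the left side of (A.2).

An undecided row is the sum of the two decided rows. By multilinearity, all these determinants therefore have nonnegative coefficients, and one of the two decisions for a row keeps $a>0$ without increasing the ratio. Deciding the rows in order proves (A.2).

To make the decisions quickly, put $Z=(I+(1+2\epsilon)G)^{-1}$. A decided row equals $\alpha_i$ times the undecided row plus $\beta_iI_i$, where $(\alpha_i,\beta_i)$ is $(1-\epsilon,\epsilon-1)$ or $(\epsilon,1-\epsilon)$. Deciding a leading block of rows thus multiplies the determinant by $\det(\alpha+\beta Z_{11})$, with $\alpha$ and $\beta$ diagonal. The remaining decisions are governed in the same way by

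$$Z_{22}-Z_{21}(\alpha+\beta Z_{11})^{-1}\beta Z_{12}.$$

We decide the first half recursively, form this matrix, and decide the second half. At order one we choose a multiplier with positive constant term and nonpositive $\epsilon$ term. The cost satisfies $f(m)\le2f(\lceil m/2\rceil)+O(m^\omega)$. ∎

The following lemma is the main analytic estimate. It uses the exponential weights of Combes and Thomas [10], together with the fact that conjugation by a weight preserves the determinant.

**Lemma A.3:** Let $e$ be an edge of level $\ell\ge1$, and let $0<\tau<1$. There is a space $Y_e$ of vectors on $e$, of dimension at most $C\ell^2(\ell+\log(1/\tau))$, such that every mesh vector $u$ satisfies

$$\operatorname{dist}(u_e,Y_e)\le\tau\|u\|+CL^2\|(Ju)_{\Omega_e}\|.$$

**Proof:** Write $\Omega=\Omega_e$ and $G=J_{\Omega\Omega}^{-1}$. Since $G\preceq KA_{\Omega\Omega}^{-1}$, the sine expansion of the five-point matrix on a rectangle gives

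$$\|G\|\le CL^2,\qquad G_{ii}\le C\ell.$$

Call the nodes of $\Omega$ adjacent to the boundary of $Q_e$ the *rim*. Then

$$u_\Omega=G(Ju)_\Omega+Gf,$$

where $f$ is supported on the rim and $\|f\|\le C\|u\|$. It suffices to approximate $G_{e,\mathrm{rim}}$ within $\tau/C$ by a matrix of the stated rank.

Apart from at most two nodes, $e$ is a union of $O(\ell)$ segments $X$. Each has at most $d$ nodes and lies at distance at least $d$ from the rim, for some $d\in\{1,2,4,\dots\}$. Fix such a segment. Let $\Phi$ be the diagonal matrix with nodal values $\max(0,1-\operatorname{dist}(\cdot,X)/d)$, distance being in the maximum norm. Let $\chi$ be the projection on the $O(d^2)$ nodes of $\Omega$ within distance $d$ of $X$.

Between coupled nodes $\Phi$ changes by at most $1/d$, and it does not change unless both nodes belong to the support of $\chi$. The absolute row sums of $J$ are bounded. Expanding each entry therefore gives

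$$e^{z\Phi}J_{\Omega\Omega}e^{-z\Phi}=J_{\Omega\Omega}+z[\Phi,J_{\Omega\Omega}]+\chi E_z\chi,\qquad \|E_z\|\le C_0|z|^2/d^2. \tag{A.3}$$

This holds for every purely imaginary $z$, and for real $z$ with $|z|\le d$. Put

$$W=G^{1/2}[\Phi,J_{\Omega\Omega}]G^{1/2},\qquad \Gamma=C_0d^{-2}G^{1/2}\chi G^{1/2}.$$

The matrix $W$ is real and skew-symmetric. Also $\operatorname{tr}\Gamma\le t$, where $t=C\ell$, and we may assume $t\ge s$.

Take $z=-i\vartheta$ with $\vartheta>0$. The left side of (A.3) is then Hermitian positive definite, so

$$iW\preceq\vartheta^{-1}I+\vartheta\Gamma.$$

Order the eigenvalues decreasingly. By the minimax principle, $\lambda_j(iW)\le\vartheta^{-1}+\vartheta\lambda_j(\Gamma)$. Optimizing $\vartheta$ separately for each $j$ gives $\lambda_j(iW)\le2\sqrt{\lambda_j(\Gamma)}$. The spectrum of $iW$ is symmetric about zero, and hence

$$\det(I+\gamma W)=\prod_{\lambda_j(iW)>0}\big(1+\gamma^2\lambda_j(iW)^2\big)\le e^{4\gamma^2t}. \tag{A.4}$$

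Now let $0<\gamma\le d$, and put

$$Z=G^{1/2}e^{\gamma\Phi}J_{\Omega\Omega}e^{-\gamma\Phi}G^{1/2}.$$

By (A.3), $Z$ differs from $I+\gamma W$ by a matrix of trace norm at most $\gamma^2t$. All singular values of $I+\gamma W$ are at least 1. Thus $Z=(I+\gamma W)(I+\Delta)$, where $\Delta$ also has trace norm at most $\gamma^2t$. The product of the $j$ largest singular values is submultiplicative, so (A.4) gives, for every $j$,

$$\prod_{i\le j}\sigma_i(Z)\le\det(I+\gamma W)\prod_i(1+\sigma_i(\Delta))\le e^{5\gamma^2t}.$$

Since $\det Z=1$, the product of the $m$ smallest singular values of $Z$ is at least $e^{-5\gamma^2t}$. Therefore $\sigma_m(Z^{-1})\le e^{5\gamma^2t/m}$.

The matrix $G^{1/2}Z^{-1}G^{1/2}=e^{\gamma\Phi}Ge^{-\gamma\Phi}$ contains $e^\gamma G_{X,\mathrm{rim}}$ as a block. For $m\le sd$ we may take $\gamma=m/(10t)\le d$, and we obtain

$$\sigma_m(G_{X,\mathrm{rim}})\le CL^2e^{-\gamma+5\gamma^2t/m}=CL^2e^{-m/(20t)}.$$

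For $m>sd$ this singular value is zero. Each segment thus has an approximation of rank $O(\ell(\ell+\log(1/\tau)))$ with error at most $\tau/(C\ell)$. Summing over the segments proves the lemma. ∎

We record four properties of the construction in Section 3.

1. The maps $R_\ell$ and $\hat R$ act piece by piece and have orthonormal rows. Also $R_\ell T_\ell=I$ and $\hat R\hat T=I$.
2. Coordinates on a piece extend to a vector supported on that piece and its adjacent cells. Hence $S$ and $J_\ell$ couple only pieces on the boundary of a common cell.
3. We have $\|J_\ell\|\le\|S\|\le\|J\|\le C$, and $D_e\succeq cL^{-2}I$.
4. With $\Pi_e=U_eU_e^T$, we have $\|(I-\Pi_e)P_e\|\le\eta_\ell:=\tau_\ell\sqrt{2sL}$.

The first two follow by induction on $\ell$. The upper bounds in the third hold because Schur complementation and orthonormal restriction do not increase the norm of a positive definite matrix. For the lower bound, if $y$ is supported on $e$, then $\|y\|\le\|\hat Ty\|\le CL\|\hat Ty\|_J=CL\|y\|_S$. The fourth follows from (A.2), since $P_e$ has at most $sL$ rows.

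**Lemma A.4:** If $q\ge q_0$, every $U_e$ has at most $r=O(q\log^2q)$ columns.

**Proof:** Lemma A.3 concerns $J$ itself, so we must account for the earlier compressions. Let $e$ have level $\ell$, and let $z$ be a unit vector on $\partial e$. Let $\hat y$ equal $z$ on $\partial e$, $P_ez$ on $e$, and zero elsewhere. Put $u=\hat T\hat y$. The value $P_ez$ minimizes the energy, so $\|u\|_J\le C$. By property 2, $\|u\|\le CL$.

For $j<\ell$ put $y^j=R_ju$, so that $u=T_jy^j$. Let $g_j$ be the norm of the part of $J_jy^j$ belonging to pieces inside $\Omega_e$. By construction $g_{\ell-1}=0$.

Consider a level $j$ with $1\le j<\ell$. In this paragraph $S$ and $U$ belong to level $j$, and $v=Uy^j$. The vector $J_{j-1}y^{j-1}$ vanishes on the eliminated coordinates and equals $Sv$ on the others, while $J_jy^j=U^TSv$. The two agree on corners. On an edge $f$ of level $j$,

$$(Sv)_f=D_f(v_f-P_fv_{\partial f})=D_f(U_fa+\xi),\qquad \|\xi\|\le\eta_j\|v_{\partial f}\|,$$

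for some $a$, by property 4. Multiplying by $U_f^T$ and using property 3 gives $\|a\|\le CL^2(\|(J_jy^j)_f\|+\|\xi\|)$. The same bound holds for $(Sv)_f$. Summing squares, we obtain

$$g_{j-1}\le CL^2(g_j+\eta_j\|u\|).$$

It follows that $\|(Ju)_{\Omega_e}\|=g_0\le2^{C\ell^2}\tau_{\ell-1}$. Apply Lemma A.3 with $\tau=\tau_0$. Since $P_ez=(\hat Ru)_e$, every such $P_ez$ lies within $2^{C\ell^2}\tau_{\ell-1}$ of a fixed space of dimension at most $\dim Y_e=O(q\log^2q)$. The quantity $\nu$ of Lemma A.2 therefore satisfies

$$\nu\le\dim Y_e+sL\,2^{2C\ell^2}(\tau_{\ell-1}/\tau_\ell)^2.$$

By (3.2), the last term is at most $2^{O(\log^2q)-2\lfloor q/\ell_*\rfloor}$, which is less than 1 for $q\ge q_0$. Finally, $U_e$ has at most $2\nu+2s$ columns. ∎

**Lemma A.5:** Suppose that $q\ge q_0$ and that coordinates remain at level $\ell_*$. There is a linear operator $M_{\ell_*}$, formed from the data of that level and applied in $O(N)$ operations, such that

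$$\|I-M_{\ell_*}J_{\ell_*}\|_{J_{\ell_*}}\le2^{-2q}.$$

**Proof:** Let $u$ be any mesh vector. At level $\ell$, the minimizing property of the Schur complement gives $\|\hat Ru\|_S\le\|R_{\ell-1}u\|_{J_{\ell-1}}$. The first family in (3.3), together with (A.1), gives

$$\|(I-\Pi_e)(\hat Ru)_e\|\le\|(u-\bar u_{Q_e})_e\|\le C2^{\ell/2}|u|_{Q_e}.$$

Hence

$$\|R_\ell u\|_{J_\ell}=\|UU^T\hat Ru\|_S\le\|R_{\ell-1}u\|_{J_{\ell-1}}+C2^{\ell/2}\|u\|_J.$$

Write $R,T,J_*$, and $L$ for the quantities at level $\ell_*$, so that $q^8\le L\le n$. Summing over the levels gives $R^TJ_*R\preceq CLJ$, or equivalently $RJ^{-1}R^T\preceq CLJ_*^{-1}$. In the other direction, $RT=I$ and $TJ_*^{-1}T^T\preceq J^{-1}$ give $J_*^{-1}\preceq RJ^{-1}R^T$.

Now put

$$B_*=I+L^{-2}(RE)M_{H_c}(RE)^T.$$

Since $RR^T=I$, Lemma A.1 yields

$$cL^{-2}J_*^{-1}\preceq B_*\preceq CLJ_*^{-1}.$$

Thus $O(qL^{3/2})$ Chebyshev steps, preconditioned by $B_*$, give the required accuracy.

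Each piece lies in a single aggregation square, so the entries of $RE$ are the stored coordinates of the constants. By Lemma A.4, one step costs $O(r^2N/L^2)$. The total is $O(Nqr^2L^{-1/2})=O(Nq^{-1}\log^4q)=O(N)$. ∎

**Proof of Theorem 4.1:** Put $\rho_\ell=\|I-M_\ell J_\ell\|_{J_\ell}$, with $\rho_\ell=0$ if no coordinates remain. Consider steps 1–4 of Section 3, with exact solutions $y$ and $\hat y$. The error after step 4 has $J_{\ell-1}$-norm $\|\hat y-\tilde y\|_S$, and $\|\hat y\|_S\le\|y\|_{J_{\ell-1}}$.

Put $v=\hat y-w$ and $u=\hat T\hat y$. On each edge, $v_e=P_e\hat y_{\partial e}=P_e(\hat Ru)_{\partial e}$. By the second family in (3.3), subtracting a constant from $u$ in this expression does not change $(I-\Pi_e)v_e$. Property 4 and (A.1) therefore give

$$\|(I-\Pi_e)v_e\|\le C\eta_\ell L|u|_{Q_e}.$$

Let $v'$ be the $S$-orthogonal projection of $v$ on the range of $U$. Summing over the edges, we obtain

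$$\|v-v'\|_S\le\|(I-UU^T)v\|_S\le C\eta_\ell L\|\hat y\|_S.$$

The correction in step 3 differs from $v'$ by at most $\rho_\ell\|v\|_S$ in the $S$-norm. By property 3, $\|w\|_S\le CL^2\|S\hat y\|\le CL^2\|\hat y\|_S$, and the same bound holds for $\|v\|_S$. Hence

$$\rho_{\ell-1}\le CL^2(\tau_\ell+\rho_\ell).$$

Every $\tau_\ell$ is at most $2^{-2q}$, and so is $\rho_\ell$ at the last level, by Lemma A.5. It follows that

$$\rho_0\le2^{O(\log^2q)-2q}\le2^{-q}\qquad(q\ge q_0).$$

Level $\ell$ involves $O(N/4^\ell)$ dense blocks, each of order $O(\min(2^\ell,r))$. Elimination and column selection on a block of order $m$ cost $O(m^\omega)$. So does orthonormalization, using a Cholesky factor of the Gram matrix of the selected columns and then Gram-Schmidt for the $2s$ vectors spanning (3.3). The total is

$$O\Big(\sum_\ell N4^{-\ell}\min(2^\ell,r)^\omega\Big)=O(Nr^{\omega-2}).$$

For storage and application the exponent $\omega$ is replaced by 2, and the sum is $O(N\log r)$. Lemmas A.4 and A.5 complete the proof. ∎

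**Proof of Corollary 4.2:** Take $\lceil p/q\rceil$ steps of (3.4). The cost per node is

$$O\big((q\log^2q)^{\omega-2}+\lceil p/q\rceil\log q\big).$$

Choose $q\ge q_0$ with $q\log^2q$ comparable to $(p\log^3p)^{1/(\omega-1)}$. Both terms are then $O(\psi(p))$. ∎

**Proof of Theorem 4.3:** We use the usual inexact Newton argument (cf. Dembo, Eisenstat, and Steihaug [11], Sherman [20]). Put $e_k=\|x^{(k)}-x^*\|_H$, and suppose that $e_k\le2^{1-2^k}r_0$, as is true for $k=0$.

By (ii) and (iii), the exact Newton step leaves an error of at most $K\mu e_k^2/2\le e_k^2/(4r_0)$. Its length is thus at most $5e_k/4$. The computed step differs from it, in the $H$-norm, by at most $2^{-2^k}/4$ times that length. Hence

$$e_{k+1}\le\Big(\frac12+\frac5{16}\Big)2^{-2^k}e_k\le2^{-2^k}e_k,$$

which continues the induction. Therefore $\lceil\log(p+1)\rceil$ steps suffice. Their costs are bounded by a geometric series with sum $O(N\psi(p))$. ∎

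**Proof of Theorem 4.4:** Put $m=\lfloor\min(p,N)^{1/2}\rfloor-1$, and choose $p_0$ so that $m\ge100$. The mesh contains at least $cN/m^2$ disjoint boxes with $m$ rows and $m+1$ columns. A product *belongs* to a box if all its nodes lie there. Put $t_0=\lfloor m/50\rfloor$. It suffices to prove that more than $t_0\lfloor m^2/100\rfloor$ products belong to each box.

Suppose that this fails for some box. Divide its products, in program order, into $t_0$ consecutive groups of at most $m^2/100$ each.

We partition the nodes of the box into $m$ paths, called *wires*, which run from column 0 to column $m$. Between columns $j-1$ and $j$, the wires in rows $i$ and $i+1$ change places whenever $i\equiv j\pmod2$, and any other wire stays in its row. These are the exchanges of the odd-even transposition network, and they reverse the order of the wires (cf. Knuth [17], Section 5.3.4). Every two wires therefore contain adjacent nodes.

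We claim that there are distinct wires $\pi_1,\dots,\pi_{t_0+1}$ such that, for every applicable $t$:

(I) no product of type (b) in the box has its three nodes on $\pi_t,\pi_{t+1},\pi_{t+2}$, one on each;

(II) no product of type (c) in group $t$ has $j$ on $\pi_t$ and $i$ on $\pi_{t+1}$.

Choose the $\pi_t$ independently and uniformly. A given coincidence $\pi_t=\pi_{t'}$ has probability $1/m$. For a given $t$, (I) fails with probability at most $6/5000$, and (II) fails with probability at most $1/100$. The bad events involving any one variable thus have total probability at most

$$\frac1{50}+\frac{18}{5000}+\frac2{100}<\frac1{12}.$$

Each bad event involves at most three variables. The Lovász local lemma states that all bad events can be avoided if each has probability at most $1/8$, and those sharing a variable with it have total probability at most $1/4$ (cf. Molloy and Reed [19]). This proves the claim.

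Start on $\pi_1$, follow it to a node adjacent to $\pi_2$, step across, and continue in this way until $\pi_{t_0+1}$ is reached. This gives a simple path in the nine-point graph, with at most $(t_0+1)(m+1)\le p/2$ nodes. Say that its nodes on $\pi_t$ have *stage* $t$.

Let $W$ be one quarter of the adjacency matrix of the path, let $J=I-W$, and let $b$ be the unit vector at the first node. Then $\|W\|\le\frac12$. The Neumann series has nonnegative terms, so the solution at the last node is at least $4^{1-p/2}=4\cdot2^{-p}$.

Run the program on these data. We show that a nonzero quantity attached to $\{i,l\}$, with $i\ne l$, has both nodes on the path, with stages differing by at most 1. This is true of the inputs. A first violation would have to be a product (b) of nonzero factors whose three nodes have stages $t,t+1,t+2$, and (I) excludes this.

Consequently, nonzero quantities attached to single nodes occur only on the path. The largest stage at which one has occurred can rise only by 1 at a time, through a product (c) belonging to the box. By (II) and induction, this stage is at most $t$ at the end of group $t$. The output at the last node, whose stage is $t_0+1$, is therefore zero.

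On the other hand, $\|x\|_J^2=b^TJ^{-1}b\le2$ and $J\succeq\frac12I$. A solution to $p$ bits must then be within $2\cdot2^{-p}$ of $x$ at every node. This contradiction proves the theorem. ∎
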